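# Square-Root Precision Suffices for Neural Computation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Balcázar, Gavaldà, Siegelmann and Sontag showed that the precision of a recurrent neural net plays the role of Turing machine space. They read the lemma that linear precision suffices as the neural form of the inclusion of time $T$ in space $T$. We prove that square-root precision suffices. The state of a net after $T$ steps can be computed to $T$ bits in space $\sqrt T(\log T)^{O(1)}$. This holds for saturated nets of every order, for sigmoidal and gated nets, and for bounded orbits of polynomial maps and flows, chaotic or not. The direct simulation of these systems takes about $T^2$ bit operations, so applying Williams' square-root space theorem to it saves nothing. As a consequence, some sets accepted within linear precision need almost quadratic time on all such nets with rational weights.

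## 1 Introduction

A recurrent neural net of fixed size keeps all its information in the digits of a few real numbers. The number of digits that a computation needs is therefore a basic measure of its cost. This paper studies how that number depends on the running time.

Siegelmann and Sontag [14] proved that a net running for $T$ steps may be truncated to $O(T)$ bits. Balcázar, Gavaldà, Siegelmann and Sontag [1] then proved that precision in nets is equivalent to space in Turing machines. They remarked that, under this equivalence, the truncation lemma corresponds to the elementary simulation of time $T$ in space $T$.

For Turing machines the elementary simulation is far from optimal. Hopcroft, Paul and Valiant [7] reduced the space to $O(T/\log T)$. Williams [17] reduced it to $O(\sqrt{T\log T})$ by means of the tree evaluation procedure of Cook and Mertz [5], and Shalunov [13] obtained the same bound for circuits of size $T$. The remark in [1] thus raises the question whether analog time also fits in much less than linear space.

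These theorems do not answer it. A Turing machine changes a bounded number of bits in one step, whereas a net may multiply two numbers with $T$ relevant bits each, or apply a sigmoid to one. Simulating the net step by step takes about $T^2$ bit operations, and for such nets we know of no polynomially faster method. The square root of this cost is the linear bound again.

The same question arises for dynamical systems. Errors in a chaotic orbit grow exponentially, and Spandl [15] shows that the mantissa needed for direct iteration grows linearly with time, at a rate governed by the Lyapunov exponent. Blanc and Bournez [2] relate space to precision for differential equations, at the level of polynomial bounds. Okada and Kijima [11] ask whether the $T$th symbol of a chaotic sequence can be found in space $o(T)$. They obtain polylogarithmic space for the tent map with a random initial point, and in [12] they leave the logistic map for future work.

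We show that space $\sqrt T(\log T)^{O(1)}$ is enough for all these systems. The theorem covers systems of fixed dimension built from analytic operations and the kink $\max(v,0)$, under mild conditions of boundedness and computability. It assumes no contraction, hyperbolicity or randomness, and the orbit may pass arbitrarily close to the kinks. Nets simulate multitape Turing machines in real time [1]. Hence the theorem contains that of Williams up to logarithmic factors, and a smaller exponent for nets would give a smaller exponent for multitape machines.

Three consequences follow. A set accepted by one of these nets in time $T$ is accepted by a saturated net with cyclic input within precision about $\sqrt T$. Some sets in linear space need time $n^{2-\varepsilon}$ on every such net. The logistic map and the Lorenz flow can be followed for time $T$ in space about $\sqrt T$. We also treat nets of growing size, where the space is about the square root of the number of neuron updates, however dense the connections are. As in [17], our simulations take time exponential in their space.

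We follow Williams in cutting time into blocks and finishing with the Cook–Mertz procedure. The new difficulty is that consecutive blocks exchange $T$ bits, while that procedure can afford arbitrary functions of only about $\sqrt T$ bits. For analytic systems this is overcome by the classical device of a table lookup followed by a polynomial correction. Kinks require two more ideas. First, all blocks gain accuracy together, in a pipeline like that of on-line arithmetic [16]. Second, a compression lemma encodes $n$ values of known polynomials at an unknown point, each to $\beta$ bits, in about $n+\beta$ bits instead of $n\beta$. Its averaging step is adapted from the inference dimension method of Kane, Lovett, Moran and Zhang [8].

## 2 Preliminaries

### 2.1 Structural Complexity

Algorithms have a read-only input and a write-only output, and only work space is counted. Rationals are pairs of binary integers, not necessarily coprime. We write $|x|$ for the maximum norm of a real or complex vector, and $\|A\|$ for the associated operator norm. The functions

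$$\rho(v)=\max(v,0),\qquad \sigma(v)=\rho(v)-\rho(v-1),\qquad \operatorname{clip}(v)=\max(-1,\min(v,1))$$

act on vectors coordinatewise.

The notation $\tilde O(f)$ means $f\cdot(\log M)^{O(1)}$, where $M$ is the length of the input and time bounds are included in the input in unary.

**Definition 2.1** An algorithm is *light* if, on every input of length $M$, it halts, uses space $(\log M)^{O(1)}$, and writes $M^{O(1)}$ symbols. □

Comparison, division and rounding of rationals are light. So are sums and products of many rationals or rational matrices, rank, and the solution of rational linear systems [3, 4, 10].

We compose algorithms by recomputing intermediate bits on demand. Thus $k$ algorithms that use space $S$, with intermediate strings of length $2^{O(S)}$, compose in space $O(kS)$.

### 2.2 Neural Networks

A *net* has a fixed number of neurons, with initial state $0$ and update rule $x^+=F(x,u)$, where $u$ is the current input. The map $F$ is computed by a fixed finite circuit. Its gates are real constants, called *weights*, and the operations $+$, $\times$, $\rho$, $\exp$, $\log$, reciprocal, $\tanh$, $\sin$ and $\operatorname{erf}$.

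**Definition 2.2** A net is *tame* if there is a constant $c$ such that, on every input and at every step $t\ge1$, all gate values have modulus at most $(t+1)^c$, and all arguments of logarithms and reciprocals are at least $(t+1)^{-c}$. □

The saturated nets of [1, 14], which apply $\sigma$ to affine functions or to polynomials, are tame. So are nets with the logistic or hyperbolic tangent sigmoid, gated recurrent units, and LSTMs, whose cell values grow at most linearly. Bitwise AND and unrestricted division, used in [1] to obtain parallel power, are not allowed.

As in [1], a word enters one bit per step on a data line, accompanied by a validation line. We allow a margin on the two output neurons. A word is *classified at time* $\tau$ if the validation output is at most $1/3$ before $\tau$ and at least $2/3$ at $\tau$. The data output at $\tau$ must then be at least $2/3$ for acceptance, or at most $1/3$ for rejection. A net accepts a set in time $T(n)$ if it classifies every word of length $n$ correctly by that time.

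A rational net works *within precision* $S(n)$ if its weights and states have binary descriptions of $O(S(n))$ bits. It has *cyclic input* if the word is presented repeatedly, with the start of each copy marked. We use the following part of Theorems 1 and 3 of [1]. For space-constructible $S(n)\ge\log n$, every set in $\mathrm{SPACE}(S)$ is accepted within precision $S$ by a first-order saturated rational net with cyclic input. If $S(n)\ge n$, the ordinary input convention suffices.

### 2.3 Rectified Systems

We prove the simulation for a normal form that includes nets, maps and flows.

**Definition 2.3** A *rectified system* consists of a dimension $d$ and a light algorithm $\mathcal G$. A string $W=(w,1^K,1^T)$, with $K,T\ge1$, is an *instance* of it if there are maps $g_0,\dots,g_{T-1}$ and points of $\mathbb R^d$

$$x_0=0,\qquad x_{t+1}=\rho(g_t(x_t)),$$

such that for each $t<T$:

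1. $g_t$ is a holomorphic map from $\{z\in\mathbb C^d:|z-x_t|<1/K\}$ to $\mathbb C^d$, real at real points and bounded in norm by $K$;
2. for every rational point $a$ of that polydisc and every $p$, the output of $\mathcal G(W,t,a,1^p)$ is a rational vector within $2^{-p}$ of $g_t(a)$. □

## 3 Time versus Precision

Our main result is the following.

**Theorem 1** *For every rectified system there is an algorithm that, given an instance, outputs a rational vector within $2^{-T}$ of $x_T$ in space $\tilde O(\sqrt T)$.*

The proof occupies Appendices 6 to 8. Its plan is as follows.

Cut time into $b\approx\sqrt T$ blocks of $b$ steps. Suppose first that there are no kinks. The leading $\tilde O(b)$ bits of a state then locate it in a small cube, on which the whole block agrees with one polynomial to $T$ bits. The coefficients of this polynomial are long, but they depend on few bits. Its evaluation depends on many bits, but it is light. Appendix 6 shows that $O(b)$ steps of these two kinds can be composed in space $\tilde O(b)$.

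With kinks, the choice of polynomial depends on the side of each kink that the orbit takes, and this may depend on very deep digits. We keep a provisional choice of sides for every block and improve all these choices together, gaining about $b$ bits per round. An improvement needs about $b$ rescaled distances to kinks, each to about $b$ bits, which is again $T$ bits in all. These distances are values of polynomials in only $d$ variables, and Appendix 7 compresses them to $\tilde O(b)$ bits.

**Theorem 2** *Let a tame net accept the set $A$ in time $T(n)\ge n$. Then $A$ is decided in space $\sqrt T(\log T)^{O(1)}$ by a Turing machine with read-only access to $O(T\log T)$ bits of each weight. If the weights are rational, or more generally can be approximated to $p$ bits in space $\sqrt p(\log p)^{O(1)}$, then*

$$A\in\mathrm{SPACE}\big(\sqrt T(\log T)^{O(1)}\big).$$

*Proof.* Keep the value $v$ of each neuron and each gate as the pair $(\rho(v),\rho(-v))$. A rectified system evaluates the gates one per step, in topological order, and then copies the outputs of the circuit to the neurons.

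In the step for an analytic gate with value $v$, the map $g_t$ writes $(v,-v)$ in the corresponding pair. For a gate $\rho(v)$ it writes $(v,0)$. All other coordinates are copied, and $\rho$ leaves them unchanged because they are nonnegative. Weights and input bits are written as constants.

In this way $\tau\ge2$ steps of the net become $O(\tau)$ steps of the system. By tameness, condition 1 of Definition 2.3 holds with $K=\tau^{O(1)}$. The elementary functions are evaluated on the relevant ranges from standard series with $(K+p)^{O(1)}$ terms, followed by a bounded number of arithmetic operations. This is light.

It remains to supply the weights. By Cauchy's estimates the maps $g_t$ are $\tau^{O(1)}$-Lipschitz near the orbit. Truncating the weights to $O(\tau\log\tau)$ bits therefore moves the orbit by less than $1/(20K)$. We place the truncated weights and the input word in $w$, and obtain an instance with $2K$ in place of $K$.

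Theorem 1 now gives the two outputs at time $\tau$ within $1/10$, after padding with identity steps if necessary. We try $\tau=1,2,\dots$, reusing space, until the computed validation output exceeds $1/2$. The computed data output then gives the answer. ∎

Together with the results quoted from [1], this gives the statement in the title.

**Theorem 3** *Let a tame net with rational weights accept $A$ in time $T(n)\ge n$, where $\lceil\sqrt T\rceil$ is space-constructible. Then $A$ is accepted by a first-order saturated rational net*

1. *within precision $\sqrt T(\log T)^{O(1)}$, with cyclic input;*
2. *within precision $n+\sqrt T(\log T)^{O(1)}$, with ordinary input.* ∎

The new net is different from the given one and much slower. Truncation of the given net cannot achieve this bound, since a net can store $\Omega(T)$ bits in one neuron and read them back.

**Theorem 4** *There is a set accepted by a first-order saturated rational net within linear precision which, for every $\varepsilon>0$, is not accepted in time $O(n^{2-\varepsilon})$ by any tame net with rational weights.*

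*Proof.* By the space hierarchy theorem, some set is in $\mathrm{SPACE}(n)$ but not in $\mathrm{SPACE}(n/\log n)$. It is accepted within linear precision by [1]. If it were accepted in time $O(n^{2-\varepsilon})$, where we may take $\varepsilon<1$, Theorem 2 would put it in $\mathrm{SPACE}(n/\log n)$. ∎

## 4 Chaotic Maps and Flows

**Theorem 5** *Fix a polynomial map $f:\mathbb R^d\to\mathbb R^d$ with rational coefficients, and a positive integer $C$. Given a rational point $y_0$ and $1^T$, each of the following can be computed within $2^{-T}$ in space $\tilde O(\sqrt T)$:*

1. *the iterate $f^T(y_0)$, provided that $|f^t(y_0)|\le C$ for $0\le t\le T$;*
2. *the value $y(T)$ of the solution of $y'=f(y)$, $y(0)=y_0$, provided that $|y(t)|\le C$ on $[0,T]$.*

*Proof.* For part 1, translate every coordinate by $C$, so that $\rho$ acts trivially on the orbit. A constant first step loads the initial point, and Theorem 1 applies.

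For part 2, choose an integer $H$ so large that the solution from each complex point $z$ with $|z|\le C+1$ exists, and is bounded by $C+2$, for complex times of modulus at most $2/H$. The flow for time $1/H$ is the holomorphic map

$$\Phi(z)=\sum_{k\ge0}\frac{(D^k\,\mathrm{id})(z)}{k!\,H^k},\qquad D=\sum_i f_i\,\partial_i .$$

By Cauchy's estimates the $k$th term has norm at most $(C+2)2^{-k}$. The polynomials $D^k\,\mathrm{id}$ have degree $O(k)$ in a fixed number of variables, so their coefficients are given by products of $k$ matrices of polynomial size. Hence $\Phi$ has a light evaluation algorithm. Apply the argument of part 1 to $HT$ iterations of $\Phi$. ∎

By padding with identity steps, accuracy $2^{-p}$ costs space $\tilde O(\sqrt{T+p})$. In particular, the $T$th symbol of a logistic orbit is found in space $\tilde O(\sqrt T)$ whenever the iterate is at distance at least $2^{-O(T)}$ from the threshold $1/2$. Apart from such near ties, this answers the space question of [11] for the logistic map, for every rational parameter in $[0,4]$ and every rational initial point in $[0,1]$.

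## 5 Nets of Growing Size

For the two standard first-order models, the number of neurons can be part of the input.

**Theorem 6** *Let $\varphi$ be $\sigma$ or $\tanh$. Suppose we are given $1^K$, rational $N\times N$ matrices $A_t$, and rational vectors $c_t$, for $0\le t<T$, with entries of modulus at most $K$. Let*

$$x_0=0,\qquad x_{t+1}=\varphi(A_tx_t+c_t).$$

*Then $x_T$ can be computed within $2^{-T}$ in space $\tilde O(\sqrt{NT})$.*

The proof is in Appendix 9. Since the weights may vary with $t$, the theorem covers feedforward nets of width $N$ and depth $T$. Such a net has $NT$ neurons and $N^2T$ connections, and its direct evaluation stores about $NT$ bits.

## 6 Appendix: Programs with Short Keys

This appendix puts the Cook–Mertz procedure in the form we need.

Fix an input $W$ of length $M$. A *program* acts on a memory of $M^{O(1)}$ bits, initially zero and divided into fields at fixed positions. It has steps of two kinds.

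- A *light step* replaces the whole memory by the result of a light algorithm applied to $W$, the step number and the memory.
- A *table step of size $S$* rewrites any number of fields simultaneously. Each of these fields has its own *key*, another field of at most $S$ bits. Its new content is computed in space $O(S)$ from $W$, the step number, the field number and the key.

The algorithms come from a fixed finite list. The layout of the fields and the kind of each step are computable in space $(\log M)^{O(1)}$. The result of a table algorithm may be much longer than its key. We clock these algorithms, so that they halt within their bounds on every key.

**Lemma 6.1** Let $2\le h,S\le M^{O(1)}$. The final memory of a program with $h$ steps, whose table steps have size $S$, can be computed in space $\tilde O(h+S)$.

*Proof.* By Borodin's theorem [3], a computation in space $s\ge\log M$ has Boolean circuits of fan-in two and depth $O(s^2)$, constructible in space $O(s)$. Replace each light step by such circuits. In a table step, regard each new bit as a single gate whose inputs are the bits of its key. Regard the bits of $W$ as gates without inputs.

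We obtain a circuit of depth $\tilde O(h)$ and fan-in at most $S$. Its gates have names of $\tilde O(1)$ bits. The predecessors of a gate, and its value on given inputs, are computable in space $\tilde O(S)$.

We evaluate this circuit as in [5]. Take a prime $p$ with $S+1<p\le2S+2$, and $S+1$ registers over $\mathbb F_p$. Let $c_1,\dots,c_{S+1}$ be the Lagrange coefficients for which $Q(0)=\sum_\theta c_\theta Q(\theta)$ whenever $\deg Q\le S$.

The procedure $\mathrm{Add}(v,r,c)$ adds $c$ times the value of gate $v$ to register $r$, and restores all other registers, whatever they contain. This is immediate for a gate without inputs. Otherwise let $v$ have $k$ inputs, let $G$ be the multilinear extension of its function, and select the first $k$ registers other than $r$. For $\theta=1,\dots,S+1$:

1. multiply the selected registers by $\theta$;
2. recursively add the value of the $i$th input to the $i$th selected register, for each $i$;
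3. add to $r$ the value of $c\,c_\theta\,G$ on the selected registers;
4. recursively subtract the inputs, and divide the selected registers by $\theta$.

If the selected registers initially hold $\xi$ and the inputs have values $u$, the total added to $r$ is $c\sum_\theta c_\theta G(u+\theta\xi)=c\,G(u)$.

The registers take $\tilde O(S)$ bits, and each level of recursion takes $\tilde O(1)$ bits. The polynomial $G$ is evaluated as a sum over $\{0,1\}^k$, in reusable space $\tilde O(S)$. We run the procedure once for each output bit. ∎

## 7 Appendix: Compressing Values of Polynomials

In the next lemma both parties know the polynomials, but only the encoder knows the point.

**Lemma 7.1** Fix $d$. There are light algorithms Enc and Dec with the following property. Let $q=(q_1,\dots,q_n)$ be rational polynomials in $d$ variables, written densely, let $a\in\mathbb Q^d$, and let $\beta\ge1$. Then $\mu=\mathrm{Enc}(q,a,1^\beta)$ has length $\tilde O(n+\beta)$, and $\mathrm{Dec}(q,\mu,1^\beta)$ outputs each $\operatorname{clip}(q_i(a))$ within $2^{-\beta}$.

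*Proof.* Put $u_i=q_i(a)$. The message first uses two bits per index to say whether $u_i>1$, $u_i<-1$, or $|u_i|\le1$. Only the set $J$ of indices of the third kind needs further work.

*Relations.* Let $m\ge1$ bound the degree in each variable. Let $k\ge2$ be least with $2^k>(km+1)^d$, so that $k=O(\log M)$. For a $k$-element set $I\subseteq J$, the $2^k$ products $\prod_{i\in A}q_i$ with $A\subseteq I$ lie in a space of dimension $(km+1)^d$. They are therefore linearly dependent. Hence there is a nonzero multilinear polynomial $R$, in variables $Y_i$ for $i\in I$, with

$$R\big((q_i)_{i\in I}\big)\equiv0.$$

Scale $R$ so that its largest coefficient has modulus $1$. A fixed light algorithm finds such an $R$ from $q$ and $I$, so both parties obtain the same one.

*One value in $I$ follows from the others.* Let $\partial_A$ denote differentiation once in each variable of $A$, and put $c_A=\partial_AR(u)$. Then

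$$R(Y)=\sum_{A\subseteq I}c_A\prod_{i\in A}(Y_i-u_i).$$

Since $|u_i|\le1$, every coefficient of $R$ has modulus at most $\sum_A|c_A|$. Thus some $|c_A|$ is at least $2^{-k}$. Also $c_\emptyset=0$.

Put $\gamma=2^{-\beta-1}$ and $\kappa=(\gamma/2)^k$. Let $A$ be the first set that maximizes $|c_A|\gamma^{|A|}$. It is nonempty; let $i=i(I)$ be its least element. Maximality gives

$$|c_A|\ge\kappa,\qquad |c_{A\setminus\{i\}}|\le\gamma|c_A|.$$

Write $\partial_{A\setminus\{i\}}R=\alpha Y_i+\psi$, where $\alpha=\partial_AR$ and $\psi$ do not involve $Y_i$. The two inequalities become

$$|\alpha(u)|\ge\kappa,\qquad|\alpha(u)u_i+\psi(u)|\le\gamma|\alpha(u)|.$$

Both $\alpha$ and $\psi$ are $k2^k$-Lipschitz on the cube $[-1,1]^{I\setminus\{i\}}$. Put $\zeta=\gamma\kappa/6$. Let $\tilde u$ be a point of this cube that approximates the other $k-1$ values within $\zeta/(k2^k)$. This takes $O(k\beta)$ bits per value. Then $|\alpha(\tilde u)|\ge\kappa/2$, and

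$$|\alpha(\tilde u)u_i+\psi(\tilde u)|\le\gamma|\alpha(\tilde u)|+3\zeta\le2\gamma|\alpha(\tilde u)|.$$

So $-\psi(\tilde u)/\alpha(\tilde u)$ is within $2^{-\beta}$ of $u_i$. The decoder can compute it from $q$, $I$, $A$ and $\tilde u$.

*A few sets serve all indices.* Say that a $(k-1)$-element set $H$ *yields* an index $i\notin H$ if $i(H\cup\{i\})=i$. Let $J'\subseteq J$ have $n'\ge2k$ elements. Every $k$-element subset of $J'$ gives a different pair $(H,i)$ in which $H$ yields $i$. Some $H\subseteq J'$ therefore yields at least

$$\binom{n'}{k}\Big/\binom{n'}{k-1}=\frac{n'-k+1}{k}\ge\frac{n'}{2k}$$

elements of $J'$.

Starting from $J'=J$, repeatedly choose such an $H$ and remove the indices that it yields. After $O(k\log(n+1))$ choices, fewer than $2k$ indices remain.

The message lists the chosen sets. It gives $O(k\beta)$-bit approximations of $u_i$ for their members and for the remaining indices. For each removed index, it gives the number of the set that yields it and the $k$ bits that describe $A$. The total length is $\tilde O(n+\beta)$, and the decoder recovers every value as above.

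The list of chosen sets has only $\tilde O(1)$ bits. The encoder stores it, tests membership in $J'$ from it, and finds the next set by exhaustive search. Everything else is light arithmetic and linear algebra. Hence both algorithms are light. ∎

## 8 Appendix: Simulation of Rectified Systems

We prove Theorem 1. Let $b=\lceil\sqrt T\rceil$. After appending identity maps and increasing $K$ by one, we may assume that there are exactly $b$ blocks of $b$ steps.

Let $L$ be the least power of two with $L\ge2^{d+6}K^3$. Cauchy's estimates along complex lines bound the first and second derivatives of $g_t$ by $2K^2$ and $8K^3$ within distance $1/(4K)$ of $x_t$. Hence, on the polydisc $|z-x_t|\le1/L$,

$$\|Dg_t(z)\|\le L,\qquad\|Dg_t(z)-Dg_t(z')\|\le L|z-z'|.\tag{1}$$

Define $\lambda$ and the integer $m$ by

$$\lambda=L^{-b-2},\qquad2^{-m}=\lambda^{7b+4}.$$

Thus $\log(1/\lambda)=\tilde O(b)$ and $m=\tilde O(T)$. We repeatedly use the inequality $L^b\lambda=L^{-2}\le2^{-12}$.

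### 8.1 Patterns and Levels

Consider one block, and renumber its states $x_0,\dots,x_b$ and its maps $g_0,\dots,g_{b-1}$. Put $v_s=g_s(x_s)$. A *pattern* is a sequence $\pi=(\pi_0,\dots,\pi_{b-1})$ of diagonal $0$–$1$ matrices. It is described by $bd$ bits.

**Definition 8.1** A point $a$ has *level* $j$ if $|a-x_0|\le\lambda^j$. A pattern has *level* $j$ if $|\pi_sv_s-\rho(v_s)|\le\lambda^j$ for every $s$. □

Equivalently, a pattern has level $j$ if its entry is $1$ wherever the coordinate of $v_s$ exceeds $\lambda^j$, and $0$ wherever that coordinate is below $-\lambda^j$.

**Lemma 8.2** Let $\pi$ and $z_0\in\mathbb C^d$ have level $j\ge1$, and let $z_{s+1}=\pi_sg_s(z_s)+\xi_s$ with $|\xi_s|\le\lambda^j$. Then all $z_s$ with $s\le b$ are defined, and

$$|z_s-x_s|\le4L^s\lambda^j\le1/L.$$

*Proof.* As long as $|z_s-x_s|\le1/L$, inequality (1) gives $|z_{s+1}-x_{s+1}|\le L|z_s-x_s|+2\lambda^j$. By induction, $|z_s-x_s|\le2\lambda^j(1+L+\dots+L^s)$. ∎

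Fix a pattern of level $1$. Taking all $\xi_s=0$, define $V_s(z_0)=g_s(z_s)$. By the lemma, $V_s$ is holomorphic, bounded by $K$, and $L^b$-Lipschitz on $|z-x_0|<\lambda$. If each $g_s$ is evaluated with error at most $\xi\le\lambda$, the resulting error in $V_s$ is at most $2L^b\xi$.

### 8.2 Three Table Algorithms

Throughout this subsection, $y$ is a rational point of level $6$ with $\tilde O(b)$ bits. The algorithms also have access to $W$ and the number of the block.

**Lemma 8.3** From $y$ and a pattern of level $1$, one can compute in space $\tilde O(b)$ rational polynomial maps $P_0,\dots,P_{b-1}$, of total length $M^{O(1)}$, such that $|P_s(a)-V_s(a)|\le2^{-m}$ for every real $a$ of level $6$.

*Proof.* The real cube $Q=\{z:|z-y|\le\lambda^2\}$ contains all such $a$. Take the grid in $Q$ with $m+1$ equally spaced nodes in each direction. Compute $V_s$ at the nodes within $2^{-m(d+2)}$, and let $P_s$ interpolate these values.

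Each value is obtained by composing at most $b$ light evaluations, with intermediate results rounded to $O(m)$ bits. This takes space $\tilde O(b)$. Lagrange's formula is light, because $d$ is fixed.

The map $V_s$ is holomorphic and bounded by $K$ on $|z-y|\le\lambda/2$. By Cauchy's estimates on lines through $y$, its Taylor polynomial of total degree $m$ approximates it on $Q$ within $K(2\lambda)^m$.

In one variable, the $i$th Lagrange basis polynomial has modulus at most $\binom mi$ between the extreme nodes. Interpolation on the grid therefore has operator norm at most $2^{md}$. It reproduces the Taylor polynomial, so the error on $Q$ is at most

$$(1+2^{md})K(2\lambda)^m+2^{md}\,2^{-m(d+2)}\le2^{-m}.$$

The last inequality uses $\lambda\le2^{-d-6}/K$. ∎

**Lemma 8.4** From $y$ one can compute, in space $\tilde O(b)$, a pattern of level $5$ and matrices $\tilde A_s$ with $\|\tilde A_s-Dg_s(x_s)\|\le\lambda^4$.

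*Proof.* Run the block from $y$, evaluating each $g_s$ within $\lambda^6$ and keeping $\tilde O(b)$ bits. This gives every $x_s$ and $v_s$ within $2L^b\lambda^6\le\lambda^5$. The signs of the computed $v_s$ form a pattern of level $5$.

At the computed $x_s$, take difference quotients with step $\lambda^5$, using values of $g_s$ accurate to $\lambda^{10}/2$. By (1), the resulting matrix has error at most $d(2L+1)\lambda^5\le\lambda^4$. ∎

The next lemma improves a pattern of any level. It works with $\tilde O(b)$ bits, however high that level is.

**Lemma 8.5** Let $\pi$ have level $j\ge5$, and put

$$u_s=\operatorname{clip}\big(V_s(x_0)/\lambda^{j-1}\big).$$

From $y$, $\pi$, and read-only access to $\tilde O(b)$-bit vectors $\tilde u_s$ with $|\tilde u_s-u_s|\le\lambda^3$, one can compute a pattern of level $j+1$ in space $\tilde O(b)$.

*Proof.* Let $z_s$ be the exact orbit of $z_0=x_0$ under $\pi$. Put $E=\lambda^{j-1}$ and

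$$\delta_s=\frac{x_s-z_s}{E},\qquad U_s=\frac{V_s(x_0)}{E},\qquad e_s=\frac{v_s}{E}-U_s.$$

By Lemma 8.2 and (1), both $|\delta_s|$ and $|e_s|$ are at most $4L^b\lambda\le1/4$.

Let $A_s$ be the average of $Dg_s$ along the segment from $z_s$ to $x_s$. We claim that

$$\delta_0=0,\qquad e_s=A_s\delta_s,\qquad\delta_{s+1}=\rho(u_s+e_s)-\pi_su_s.\tag{2}$$

The first two equations are immediate. The third holds with $U_s$ in place of $u_s$, because $\rho$ is positively homogeneous. Suppose that a coordinate of $U_s$ exceeds $1$. Then that coordinate of $v_s$ exceeds $3E/4>\lambda^j$, so the pattern entry is $1$. The right side then equals the coordinate of $e_s$, with or without clipping. If a coordinate of $U_s$ is below $-1$, the pattern entry is $0$, and the right side is $0$ in both versions. This proves (2).

We have $\|A_s\|\le L$ and $\|A_s-Dg_s(x_s)\|\le4L^b\lambda^j\le\lambda^4$. The matrices of Lemma 8.4 thus satisfy $\|\tilde A_s-A_s\|\le\lambda^3$.

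Run recurrence (2) with $\tilde A_s$ and $\tilde u_s$, rounding each $\tilde e_s$ to multiples of $\lambda^3$. Only the current vectors are stored. Put $\Delta_s=|\tilde\delta_s-\delta_s|$. As long as $\Delta_s\le3/4$, we have $|\tilde\delta_s|\le1$, and so

$$|\tilde e_s-e_s|\le L\Delta_s+2\lambda^3,\qquad\Delta_{s+1}\le L\Delta_s+4\lambda^3.$$

By induction $\Delta_s\le8L^{s-1}\lambda^3\le3/4$. Therefore

$$|(\tilde u_s+\tilde e_s)-(u_s+e_s)|\le11L^b\lambda^3\le\lambda^2.$$

Give the new pattern entry $1$ exactly where $\tilde u_s+\tilde e_s$ is positive. In a clipped coordinate, $u_s+e_s$ has the sign of $v_s$ and modulus at least $3/4$, so the entry is correct. In any other coordinate $u_s+e_s=v_s/E$, so the entry is correct whenever that coordinate of $v_s$ has modulus above $\lambda^2E=\lambda^{j+1}$. ∎

### 8.3 One Round in One Block

**Lemma 8.6** Let $5\le j\le7b$. Suppose the memory holds a point $a$ of level $j+4$, with coordinates that are multiples of $2^{-m}$. If $j>5$, suppose it also holds a pattern $\pi$ of level $j$. A bounded number of light steps and table steps of size $\tilde O(b)$ produce

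1. a pattern of level $j+1$;
2. a point $a'$ with $|a'-x_b|\le\lambda^{j-1}$, with coordinates that are multiples of $2^{-m}$.

*Proof.* The steps are as follows.

1. *Light.* Round $a$ to multiples of $\lambda^7$. The result $y$ has level $6$ and $\tilde O(b)$ bits.
2. *Table, with key $y$.* If $j=5$, obtain $\pi$ from Lemma 8.4.
3. *Table, with key $(y,\pi)$.* Obtain the maps $P_s$ from Lemma 8.3.
4. *Light.* Let $a'$ be $\pi_{b-1}P_{b-1}(a)$, rounded to multiples of $2^{-m}$. Let $q$ list the $bd$ coordinates of the maps $P_s/\lambda^{j-1}$. Compute $\mu=\mathrm{Enc}(q,a,1^\beta)$, where $2^{-\beta}=\lambda^4$.
5. *Table, with key $(y,\pi,\mu)$.* Recompute $q$ from $(y,\pi)$ on demand. Decode $\mu$, round the results to multiples of $\lambda^4$, and use them as the $\tilde u_s$ in Lemma 8.5.

By Lemma 7.1, $\mu$ has $\tilde O(bd+\beta)=\tilde O(b)$ bits. Step 5 composes a bounded number of algorithms that use space $\tilde O(b)$. All table steps thus have the stated size.

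By Lemmas 8.2 and 8.3,

$$|a'-x_b|\le4L^b\lambda^j+2\cdot2^{-m}\le\lambda^{j-1}.$$

Moreover,

$$|P_s(a)-V_s(x_0)|\le2^{-m}+L^b\lambda^{j+4}\le\lambda^{j+3}.$$

After division by $\lambda^{j-1}$ and clipping, this error is at most $\lambda^4$. Decoding and rounding add at most $\lambda^4$ each. Hence $|\tilde u_s-u_s|\le3\lambda^4\le\lambda^3$, as Lemma 8.5 requires. ∎

### 8.4 The Pipeline

Number the blocks $i=0,\dots,b-1$. In round $\tau=5,\dots,7b$, apply Lemma 8.6 simultaneously to all blocks for which

$$j=\tau-6i\ge5.$$

Block $0$ always uses its exact initial point $0$. Every other block uses the point produced by its predecessor in the previous round.

We check the hypotheses of the lemma by induction on $\tau$. If $j>5$, block $i$ worked with parameter $j-1$ in the previous round, and so holds a pattern of level $j$. If $i>0$, block $i-1$ worked in the previous round with parameter

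$$\tau-1-6(i-1)=j+5.$$

It therefore supplied a point of level $j+4$ for block $i$.

In the last round, block $b-1$ has $j=b+6$. It produces the final state within $\lambda^{b+5}\le2^{-T}$.

Each round consists of a bounded number of program steps. One light step serves all blocks, and one table step performs their lookups simultaneously. The whole program has $O(b)$ steps, with table steps of size $\tilde O(b)$. By Lemma 6.1 its result is computable in space $\tilde O(b)$. This proves Theorem 1. ∎

## 9 Appendix: Simulation of Nets of Growing Size

We prove Theorem 6. Each layer is $NK$-Lipschitz, so it suffices to evaluate the layers to $O(T\log M)$ bits. If $N\ge T$, compose these $T$ light evaluations. This takes space $\tilde O(T)\le\tilde O(\sqrt{NT})$.

Otherwise use $B=\lceil T/b\rceil$ blocks of length $b=\lceil\sqrt{T/N}\rceil$. Fill the first block with initial layers whose weights are zero. Both $B$ and $Nb$ are $O(\sqrt{NT})$. By Lemma 6.1, it is enough to give a program with $\tilde O(B)$ steps and table steps of size $\tilde O(Nb)$.

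### 9.1 Saturated Neurons

Represent $\sigma(v)$ by the pair $(\rho(v),\rho(v-1))$. This gives a recurrence of the form in Definition 2.3, with dimension $d=2N$, affine maps $g_t$, and a bound $K'=(2NK)^{O(1)}$.

Follow Appendix 8, with $L$ the least power of two that is at least $64K'^3$. Put $\lambda=L^{-b-2}$ and $2^{-m}=\lambda^{7B+4}$, and run the rounds up to $7B$. Lemmas 8.2, 8.4 and 8.5 hold as before, with space $\tilde O(Nb)$ and with $\tilde A_s$ the given linear part of $g_s$. Only Lemmas 8.3 and 7.1 need a fixed dimension, and we replace both.

The maps $V_s$ are now affine, and a light matrix product computes them exactly. We take $P_s=V_s$.

For the compression there are $n=bd$ affine functions of $d$ variables. As before, the message says which values are clipped. The other values form a vector $u=Qa+c$ with $|u|\le1$, where both parties know $Q$ and $c$.

From each column of $Q$ subtract its orthogonal projection on the span of the earlier columns. This is light, since each projection is found by solving one linear system. Discard zero vectors and scale the others to maximum norm $1$. We obtain an orthogonal basis $f_1,\dots,f_r$ of the column space, with $r\le d$.

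Let $c'$ be the component of $c$ orthogonal to that space. Then

$$u=c'+\sum_{i=1}^r\gamma_if_i,\qquad\gamma_i=\frac{\langle u,f_i\rangle}{\langle f_i,f_i\rangle},\qquad|\gamma_i|\le n.$$

The encoder sends each $\gamma_i$ within $2^{-\beta}/d$, and the decoder recovers $u$ within $2^{-\beta}$. The message has $O(n+d(\beta+\log n))=\tilde O(Nb)$ bits.

The pipeline therefore has $O(B)$ steps of the required size. Its final error is at most $\lambda^{B+5}\le2^{-T}$.

### 9.2 Sigmoidal Neurons

Here we use Newton's method on a whole trajectory, as in [9]. Gonzalez et al. [6] analyze its basin of quadratic convergence and its poor conditioning for chaotic systems. In our setting a table step supplies a starting trajectory inside that basin.

Put $g_t(z)=\tanh(A_tz+c_t)$, and let $L$ be the least power of two that is at least $64(NK)^2$. Then (1) holds on all of $\mathbb R^N$. Again put $\lambda=L^{-b-2}$.

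Suppose that a block is entered with a rational point $a$, where $|a|\le2$, and let $z^*_s$ be the exact orbit of $a$. Use as key the rounding of $a$ to multiples of $\lambda^3$. A table step of size $\tilde O(Nb)$ runs the block from this key, with errors at most $\lambda^3$ per step. It outputs points $z_s$ within $2L^b\lambda^3\le\lambda^2$ of $z_s^*$.

Now suppose that $|z_s-z_s^*|\le\eta\le\lambda^2$ for all $s$. Compute approximations $\tilde g_s$ to $g_s(z_s)$ and $\tilde J_s$ to $Dg_s(z_s)$, each within $\eta^2$ in norm. Define

$$z'_0=a,\qquad z'_{s+1}=\tilde g_s+\tilde J_s(z'_s-z_s).$$

This recurrence is affine in $z'$, so one light step solves it. Put $\Delta_s=|z'_s-z^*_s|$. As long as $|z'_s-z_s|\le1$, inequality (1) gives

$$\Delta_{s+1}\le L\Delta_s+(L+2)\eta^2.$$

By induction $\Delta_s\le4L^s\eta^2$, and the condition $|z'_s-z_s|\le1$ persists. After rounding within $\eta^2$, the new error is at most $5L^b\eta^2\le\eta^2/\lambda$.

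Each light step thus squares the ratio $\eta/\lambda$. After $O(\log T)$ of them, the block has been evaluated within $\lambda^{2B+2}$. Treating the blocks in succession takes $\tilde O(B)$ steps, and the accumulated error is at most

$$2L^{bB}\lambda^{2B+2}\le2\lambda^{B+2}\le2^{-T}.$$

This completes the proof of Theorem 6. ∎
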